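\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{stmaryrd}
\usepackage{hyperref}

\def\A{\mathcal{A}}
\def\H{\mathcal{H}}
\def\I{\mathcal{I}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\DG{\mathrm{DG}}
\def\k{\kappa}
\def\llb{\llbracket}
\def\rrb{\rrbracket}
\DeclareMathOperator{\cond}{cond}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[Subspace correction for DG methods with $hp$-refinement]{Subspace correction preconditioners for discontinuous Galerkin methods with $hp$-refinement: a short analysis and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short analysis of the subspace correction preconditioner of Pazner and Kolev for interior penalty discretizations on quadrilateral meshes with hanging nodes and variable degrees.
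Their main theorem asserts a condition number independent of the mesh size, the degrees, and the penalty parameter $\eta$.
We show that independence of the degrees fails, already on a mesh of five squares, and we prove the corrected statement.
Assume shape regularity, bounded irregularity, bounded ratios of neighboring degrees, and a uniform preconditioner for the conforming subspace.
Then the condition number lies between $c\,p_\star/\eta$ and $C\,p_\star$.
Here $p_\star$ is the largest degree of a coarse element that has a neighbor of lower degree across a nonconforming edge, and $p_\star=1$ if there is no such element.
The asserted bound therefore holds exactly when $p_\star$ stays bounded.
Under the same assumptions, the same proof gives the fully uniform bound once the edge blocks are extended harmonically into the elements, which does not change their dimension.
\end{abstract}

\maketitle

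\section{Introduction}

Discontinuous Galerkin (DG) methods allow hanging nodes and varying polynomial degrees without any constraints between elements.
The price is a linear system whose conditioning worsens with the mesh size $h$, the degree $p$, and the penalty parameter $\eta$.
A common remedy is to precondition the continuous functions in the DG space separately, and to treat what remains with a smoother.
Pazner and Kolev \cite{PK} developed this idea for $hp$-refined quadrilateral meshes.
Their smoother acts on the Gauss--Lobatto nodes on element boundaries, using small blocks near certain nonconforming edges and point Jacobi elsewhere.
Their main result \cite[Theorem~2]{PK} states that the preconditioned operator $T$ has a condition number independent of $h$, $p$, and $\eta$.

In this work we look for a simple proof of that result.
It cannot be proved as stated, because it is false: on a fixed 1-irregular mesh with degrees $q+1$ and $q$, and with $\eta$ fixed, the condition number grows linearly in $q$.
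We prove it in all the cases in which it is true, within the following setting.
The meshes are shape regular with bounded irregularity and comparable neighboring degrees, as specified in (M1)--(M3) below.
As in \cite{PK}, the conforming subspace is assumed to have a uniform preconditioner.
Call a nonconforming edge \emph{critical} if its coarse element has a higher degree than one of its fine elements.
Let $p_\star$ be the largest degree of a coarse element on a critical edge, or $1$ if no edge is critical.
We show that
\[
   p_\star/\eta \lesssim \cond(T) \lesssim p_\star,
   \qquad\qquad \cond(\widehat T)\lesssim 1,
\]
where $\widehat T$ is obtained from $T$ by extending the blocks harmonically into the elements.
Thus $T$ is always uniform in $h$ and $\eta$, and $\widehat T$ has all the uniformity claimed in \cite{PK}.

Both upper bounds come from one decomposition, built in two steps.
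On each critical edge we subtract an explicit function that lowers the degree of the coarse trace and vanishes at every mesh vertex.
We then keep one trace on each edge and adjust its endpoint values, at a cost controlled by the jumps alone.
Since the first step leaves the vertices untouched, it does not couple different edges.
This removes the need for an averaging operator, for separate estimates on each type of vertex and edge, and for the orthogonality of jumps between blocks.
No result of \cite{PK} is used.

Earlier work supplies several of the ingredients.
The conforming subspace was used for low-order DG preconditioning in \cite{DLVZ}.
On conforming meshes, degree-independent bounds with a diagonal smoother are due to Brix, Campos Pinto, Canuto, and Dahmen \cite{BCCD} and to Antonietti, Sarti, Verani, and Zikatanov \cite{ASVZ}.
Our treatment of point Jacobi follows \cite{ASVZ}, and the block structure is that of \cite{PK}.
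The endpoint adjustment is a variant of the conforming approximations in \cite{KP,BE,HSW}.
Multiplying by a linear cutoff and interpolating at Gauss--Lobatto nodes is a device of Pavarino \cite{Pav}, and harmonic extension of edge functions is standard in substructuring \cite{BCMP,TW}.
Recently, Li and Zheng \cite{LZ} obtained degree-independent Schwarz decompositions on 1-irregular quadrilateral meshes, also lowering trace degrees by Gauss--Lobatto interpolation.
Their subspaces are vertex patches, so their preconditioner differs from the one studied here.

Section~\ref{sec:disc} fixes the discretization and lists the polynomial inequalities that we use.
Section~\ref{sec:decomp} defines the preconditioners and proves the upper bounds.
Section~\ref{sec:lower} contains the counterexample, which does not depend on Sections~\ref{sec:conf}--\ref{sec:prec}, and the general lower bound.
Section~\ref{sec:conc} summarizes the results.

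\section{Discontinuous Galerkin discretization}
\label{sec:disc}

We consider the Poisson equation with homogeneous Dirichlet conditions on a bounded Lipschitz domain $\Omega\subset\R^2$.
Each mesh element $\k$ is the image of $[-1,1]^2$ under a diffeomorphism $F_\k$, and has diameter $h_\k$ and degree $p_\k\ge1$.
The space $V_h$ consists of the functions $v$ such that each $v\circ F_\k$ has degree at most $p_\k$ in each variable.
We make the following assumptions, with fixed constants.
\begin{enumerate}
\item[(M1)] $|DF_\k|\lesssim h_\k$ and $|DF_\k^{-1}|\lesssim h_\k^{-1}$, and boundedly many elements meet at a vertex.
\item[(M2)] The mesh skeleton $\Gamma$ is a nonoverlapping union of \emph{edges}.
An edge $E$ is a whole side $s_0$ of an element $\k_0$, called its \emph{master}.
If $E\subset\partial\Omega$, we put $n=0$.
Otherwise $E$ is also the union of sides $s_1,\dots,s_n$ of the elements $\k_1,\dots,\k_n$ across it.
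The parameters of $s_i$ and $s_0$ are affinely related, $|s_i|\approx|E|$, and $p_{\k_i}\approx p_{\k_0}$.
If $n=1$, we choose the master so that $p_{\k_0}\le p_{\k_1}$.
\item[(M3)] Say that $E$ \emph{hangs on} $E'$ if an endpoint of $E$ is interior to $E'$.
Chains of edges, each hanging on the previous one, have bounded length.
\end{enumerate}
A vertex is \emph{hanging} if it is interior to an edge, and \emph{regular} otherwise.
Note that $n=n_E$ is bounded.
We write
\[
   p_E=p_{\k_0},\qquad q_E=\min_{0\le i\le n}p_{\k_i}.
\]
The edge $E$ is \emph{critical} if $q_E<p_E$, which forces $n\ge2$.
The number $p_\star$ is the largest $p_E$ over critical edges, or $1$ if there are none.

With the usual notation for averages and jumps, the symmetric interior penalty form is
\[
   \A(u,v)=\int_\Omega\nabla_h u\cdot\nabla_h v
   -\int_\Gamma\big(\{\nabla_h u\}\cdot\llb v\rrb+\{\nabla_h v\}\cdot\llb u\rrb\big)
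   +\int_\Gamma\sigma\,\llb u\rrb\cdot\llb v\rrb .
\]
Here $\sigma=\eta\,(\max p_\k)^2/\min h_\k$, with the extrema taken over the adjacent elements.
We assume $\eta\ge\eta_0$, where $\eta_0>0$ is fixed and large enough for coercivity.

\begin{rem}
The constants in $\lesssim$ and $\approx$ depend only on $\eta_0$ and on the constants in (M1)--(M3), and in (B2) and \eqref{eq:TC} below.
They do not otherwise depend on the mesh, the degrees, or $\eta$.
In \cite{PK} the mesh is quasi-uniform, and constants may depend on its irregularity and on the ratio of neighboring degrees.
Conditions (M2) and (M3) are our precise form of that convention.
For example, they hold for quasi-uniform meshes with comparable neighboring degrees that arise from a fixed conforming mesh by repeatedly splitting elements into four.
Indeed, the refinement level of the master increases strictly along a chain, and only boundedly many levels occur.
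\end{rem}

\subsection{DG norms and estimates}

From now on all norms are taken in reference coordinates.
Thus $\|\cdot\|_\k$ is the norm of $L^2([-1,1]^2)$, and $\|\cdot\|_s$ is the norm of $L^2(-1,1)$ in the parameter of the side $s$.
Given an edge $E$, let $v_i$ denote the trace of $v|_{\k_i}$ on $s_i$.
Define
\[
   G(v)=\sum_\k\|\nabla v\|_\k^2,\qquad
   J(v)=\sum_E J_E(v),\qquad
   N(v)=\sum_E p_E^2\sum_{i=0}^{n}\|v_i\|_{s_i}^2,
\]
where $J_E(v)=p_E^2\sum_{i=1}^n\|v_0-v_i\|_{s_i}^2$ on interior edges and $J_E(v)=p_E^2\|v_0\|_{s_0}^2$ on boundary edges.
In two dimensions the mesh size cancels under scaling.
The standard continuity and coercivity estimates (see, e.g., \cite{AH}) therefore read
\begin{equation}\label{eq:DG}
   \A(v,v)\approx\|v\|_\DG^2:=G(v)+\eta J(v),\qquad v\in V_h .
\end{equation}

\subsection{Gauss--Lobatto basis}

Let $\P_p$ be the polynomials of degree at most $p$ on $[-1,1]$, let $\|\cdot\|$ be the $L^2$ norm, and let $L_p$ be the Legendre polynomial, so that $\|L_p\|^2=2/(2p+1)$.
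The Gauss--Lobatto rule has nodes $-1=x_0<\dots<x_p=1$ and weights $w_j$, with $w_0=w_p=2/(p(p+1))$.
For $f\in\P_p$ we have \cite[Chapter~5]{CHQZ}
\begin{gather}
   \|f\|^2\le\sum_j w_jf(x_j)^2\le3\|f\|^2, \label{eq:quad}\\
   \|f\|_\infty\lesssim p\|f\|,\qquad \|f'\|\lesssim p^2\|f\|. \label{eq:inv}
\end{gather}
In particular, the cardinal functions $\ell_p^\pm\in\P_p$ of the nodes $\pm1$ satisfy
\begin{equation}\label{eq:ell}
   \|\ell_p^\pm\|^2\le\frac{2}{p(p+1)},\qquad \|\ell_p^\pm\|_\infty\lesssim1 .
\end{equation}
Let $I_q$ be Gauss--Lobatto interpolation of degree $q\ge1$.
For $f\in\P_p$, the estimates of Bernardi and Maday \cite[Section~13]{BM} give
\begin{equation}\label{eq:interp}
   q\|f-I_qf\|+\|(f-I_qf)'\|\lesssim\|f'\|,\qquad
   \|I_qf\|\lesssim(1+p/q)\|f\| .
\end{equation}

A \emph{node} of $V_h$ is a tensor-product Gauss--Lobatto point of a specified element.
It is a \emph{boundary node} if it lies on the boundary of that element, and an \emph{interior node} otherwise.
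Let $V_B$ be the space of functions in $V_h$ that vanish at all interior nodes.

\begin{lem}\label{lem:N}
Let $v\in V_B$. Then $G(v)+J(v)\lesssim N(v)$.
If $v=\sum_b v_b$ is the splitting induced by a partition of the boundary nodes, then $N(v)\approx\sum_bN(v_b)$.
If $v$ is nonzero at only one node, then $N(v)\approx J(v)$.
\end{lem}
\begin{proof}
On an element of degree $p$, every node at which $v\ne0$ has an endpoint weight as a factor of its quadrature weight.
So \eqref{eq:inv} and \eqref{eq:quad} give
\[
   \|\nabla v\|_\k^2\lesssim p^4\|v\|_\k^2\lesssim p^2\sum_{s\subset\partial\k}\|v\|_s^2 .
\]
The bound $J\lesssim N$ is the triangle inequality.
The second claim is \eqref{eq:quad} on each side.
For the third, the jumps of a function supported in one element are its traces.
\end{proof}

\section{Preconditioning and space decomposition}
\label{sec:decomp}

\subsection{Parallel subspace corrections}

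Let $V_C=V_h\cap H_0^1(\Omega)$.
Partition the boundary nodes into \emph{blocks} $b$, and let $V_b\subset V_B$ be the span of the nodal basis functions of $b$.
We allow any partition with two properties.
\begin{enumerate}
\item[(B1)] For each critical edge $E$, the nodes of $s_0,\dots,s_n$ that are not located at mesh vertices belong to one block, denoted $b(E)$.
\item[(B2)] Each element has nodes in only boundedly many blocks of size greater than one.
\end{enumerate}

The partition of \cite[Section~3.3]{PK} is of this kind.
There, an \emph{$hp$-vertex} is a hanging vertex at which the degrees are not all equal.
Singleton blocks are formed from the nodes at regular vertices, inside conforming edges with equal degrees, or on edges without $hp$-vertices.
The other nodes of each edge are put in a common block, and blocks with overlapping jumps are merged.
A critical edge is nonconforming and contains an $hp$-vertex, which gives (B1).
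The sides of an element lie in four edges, which gives (B2).

Let $P_b$ be the $\A$-orthogonal projection onto $V_b$.
As in \cite{PK}, let $T_C$ be an approximate projection onto $V_C$, given by a symmetric positive definite preconditioner, such that
\begin{equation}\label{eq:TC}
   \A(T_C^{-1}v,v)\approx\A(v,v)\qquad\text{for all }v\in V_C .
\end{equation}
The preconditioned operator is
\[
   T=T_C+\sum_bP_b ,\qquad \cond(T)=\lambda_{\max}(T)/\lambda_{\min}(T).
\]
For $v\in V_h$, let $\H v\in V_h$ minimize $G$ among the functions with the same boundary nodal values as $v$.
This is the discrete harmonic extension, taken element by element.
We define $\widehat T$ like $T$, but with $\H V_b$ in place of $V_b$ for every block of size greater than one.

The additive Schwarz identity \cite{XZ,TW} states that $\A(T^{-1}u,u)$ is the minimum of $\A(T_C^{-1}u_c,u_c)+\sum_b\A(v_b,v_b)$ over all decompositions $u=u_c+\sum_bv_b$ with $u_c\in V_C$ and $v_b\in V_b$.
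By \eqref{eq:DG} and \eqref{eq:TC},
\begin{equation}\label{eq:schwarz}
   \A(T^{-1}u,u)\approx\min_{u=u_c+\sum_b v_b}\Big(\|u_c\|_\DG^2+\sum_b\|v_b\|_\DG^2\Big).
\end{equation}
The same holds for $\widehat T$ with its block spaces.

\begin{lem}\label{lem:sum}
For functions $v_b$ in the block spaces of $T$, or in those of $\widehat T$,
\[
   \Big\|\sum_bv_b\Big\|_\DG^2\lesssim\sum_b\|v_b\|_\DG^2 .
\]
\end{lem}
\begin{proof}
For the sum over the larger blocks this follows from (B2), since each term of the DG norm involves at most two elements.
For the sum over the singletons, Lemma~\ref{lem:N} gives
$\|\sum v_b\|_\DG^2\lesssim\eta N(\sum v_b)\approx\eta\sum N(v_b)\approx\eta\sum J(v_b)$.
\end{proof}

\subsection{Conforming approximation}
\label{sec:conf}

The trace on $E$ of a function in $V_C$ lies in $\P_{q_E}$, because it is a polynomial that has degree at most $q_E$ on a subinterval.
If the master traces of $u$ already have this degree, then the jumps control the distance from $u$ to $V_C$.
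Edges of very low degree need no hypothesis.

\begin{lem}\label{lem:glue}
Let $u\in V_h$, and suppose that $u_0\in\P_{q_E}$ on every critical edge with $q_E\ge n_E$.
Then $u=u_c+r$ with $u_c\in V_C$, $r\in V_B$, and $N(r)\lesssim J(u)$.
\end{lem}
\begin{proof}
We first choose on each edge a polynomial $g_E\in\P_{q_E}$ with
\begin{equation}\label{eq:gE}
   p_E^2\sum_{i=0}^n\|u_i-g_E\|_{s_i}^2\lesssim J_E(u).
\end{equation}
On a boundary edge take $g_E=0$.
On an interior edge take $g_E=u_0$ if $u_0\in\P_{q_E}$.
In the remaining case $q_E<n_E$, so the degrees along $E$ are bounded.
We then pick $i$ with $p_{\k_i}=q_E$, and let $g_E$ be the polynomial that continues $u_i$ to $E$.
Equivalence of norms on polynomials of bounded degree gives $\|u_0-g_E\|_{s_0}\lesssim\|u_0-u_i\|_{s_i}$, and \eqref{eq:gE} follows.

By \eqref{eq:inv} and \eqref{eq:gE}, $|u_i-g_E|^2\lesssim J_E(u)$ at every point of $s_i$.
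Suppose that two sides of an element meet at a vertex $a$ and lie in the edges $E$ and $E'$.
Comparing with the value of $u$ at that corner gives $|g_E(a)-g_{E'}(a)|^2\lesssim J_E(u)+J_{E'}(u)$.
Going around $a$ from element to element, we obtain for any two edges containing $a$
\begin{equation}\label{eq:vertex}
   |g_E(a)-g_{E'}(a)|^2\lesssim J_a:=\sum_{E''\ni a}J_{E''}(u).
\end{equation}

Next we join the $g_E$ into a continuous function $\gamma$ on $\Gamma$.
At a regular vertex $a$, set $\gamma(a)=g_{E'}(a)$ for some edge $E'\ni a$, chosen on $\partial\Omega$ if $a\in\partial\Omega$.
Let the \emph{generation} of an edge be the length of the longest chain in (M3) that ends with it.
In order of increasing generation, define on the edge $E$ with endpoints $a_\pm$
\[
   \gamma=g_E+\sum_\pm\big(\gamma(a_\pm)-g_E(a_\pm)\big)\,\ell_{q_E}^\pm .
\]
A hanging endpoint is interior to an edge of lower generation, so its value is already known.
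The function $\gamma$ is continuous, vanishes on $\partial\Omega$, and lies in $\P_{q_E}$ on each edge $E$.

Put $\delta_E=\max_\pm|\gamma(a_\pm)-g_E(a_\pm)|$.
By \eqref{eq:ell},
\begin{equation}\label{eq:delta}
   \max_E|\gamma-g_E|\lesssim\delta_E,\qquad p_E\|\gamma-g_E\|_{s_i}\lesssim\delta_E .
\end{equation}
Let $a$ be an endpoint of $E$.
By \eqref{eq:vertex} and \eqref{eq:delta}, $|\gamma(a)-g_E(a)|^2$ is $\lesssim J_a$ if $a$ is regular, and $\lesssim J_a+\delta_{E'}^2$ if $a$ is interior to $E'$.
Each edge contains boundedly many vertices, and each vertex lies in boundedly many edges.
Hence the sum $S_k$ of $\delta_E^2$ over the first $k$ generations satisfies $S_k\lesssim J(u)+S_{k-1}$, with $S_0=0$.
By (M3), $\sum_E\delta_E^2\lesssim J(u)$.

Finally, let $u_c\in V_h$ agree with $u$ at the interior nodes and with $\gamma$ at the boundary nodes.
Its trace on every side is $\gamma$, so $u_c\in V_C$.
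Then $r=u-u_c\in V_B$, and \eqref{eq:gE} and \eqref{eq:delta} give $N(r)\lesssim J(u)+\sum_E\delta_E^2\lesssim J(u)$.
\end{proof}

\subsection{Degree reduction on critical edges}

Fix a critical edge $E$ with $q_E\ge n$, and write $p=p_E$ and $q=q_E$.
Choose reference coordinates $(x,y)$ on $\k_0$ in which $E=\{x=1\}$, so that each $s_i$ is an interval of values of $y$.
Let $Z\subset[-1,1]$ be the set of the $n+1$ endpoints of these intervals.
It contains $\pm1$, and its points are at distance $\gtrsim1$ from each other.

\begin{lem}\label{lem:rho}
There is a linear map $\rho:\P_p\to\P_p$ such that, for all $f\in\P_p$, we have $f-\rho f\in\P_q$, $\rho f=0$ on $Z$, and
\[
   \|\rho f\|\lesssim\|f\|,\qquad p\|\rho f\|+\|(\rho f)'\|\lesssim\|f'\| .
\]
\end{lem}
\begin{proof}
For $a\in Z\setminus\{\pm1\}$, let $\lambda_a\in\P_n$ equal $1$ at $a$ and vanish on the rest of $Z$.
It is bounded, together with its derivative.
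Put $k=\lfloor(q-n)/2\rfloor$, so that $k+1\approx p$, and define
\[
   \chi_a(y)=\frac{\lambda_a(y)}{k+1}\sum_{j=0}^k\cos2j\phi,\qquad y=a+4\sin\phi .
\]
Since $\cos2j\phi$ is a polynomial of degree $2j$ in $\sin\phi$, we have $\chi_a\in\P_q$, and $\chi_a=\lambda_a$ on $Z$.
For $|y|\le1$ we have $|\phi|\le\pi/6$ and $dy/d\phi\approx1$.
Parseval's identity therefore gives $\|\chi_a\|\lesssim p^{-1/2}$ and $\|\chi_a'\|\lesssim p^{1/2}$.
Now set
\[
   e=f-I_qf,\qquad \rho f=e-\sum_{a\in Z\setminus\{\pm1\}}e(a)\chi_a .
\]
Since $e(\pm1)=0$, the two algebraic properties hold.
Bernstein's inequality $L_j(a)^2\le2/(\pi j\sqrt{1-a^2})$ for $j\ge1$ \cite[Theorem~7.3.3]{Sz} yields
\[
   e(a)^2\le\|e\|^2\sum_{j=0}^p(j+\tfrac12)L_j(a)^2\lesssim p\|e\|^2 .
\]
Hence $\|\rho f\|\lesssim\|e\|$ and $\|(\rho f)'\|\lesssim\|e'\|+p\|e\|$.
The estimates follow from \eqref{eq:interp}, because $p\approx q$.
\end{proof}

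Let $W(x,y)$ be a polynomial of degree at most $p+1$ in each variable that vanishes for $x=-1$ and for $y\in Z$.
We copy it to the elements along $E$ as follows.
For $0\le i\le n$, identify the strip $[-1,1]\times s_i$ affinely with the reference square of $\k_i$, matching $\{1\}\times s_i$ with the side $s_i$.
Let $\I W\in V_h$ be the nodal interpolant of $W$ on each $\k_i$, and zero on all other elements.

The trace of $\I W$ on $s_i$ is $\Pi_iW(1,\cdot)$, where $\Pi_i$ is Gauss--Lobatto interpolation of degree $p_{\k_i}$ on $s_i$.
Its traces on the other three sides of $\k_i$ vanish.
Applying the $H^1$ bound of \eqref{eq:interp} in the differentiated variable, and the $L^2$ bound in the other variable, gives
\begin{equation}\label{eq:copy}
   G(\I W)\lesssim\|\nabla W\|^2 .
\end{equation}

\begin{lem}\label{lem:edge}
For each $u\in V_h$ there is $W_E\in V_h$, supported in $\k_0\cup\dots\cup\k_n$, with the following properties.
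Its only nonzero boundary nodal values are at nodes of $s_0,\dots,s_n$ not located at mesh vertices.
The master trace of $u-W_E$ on $E$ lies in $\P_q$.
Moreover,
\[
   G(W_E)\lesssim\|\nabla u\|_{\k_0}^2,\qquad
   N(W_E)\lesssim p\,\|\nabla u\|_{\k_0}^2,\qquad
   J(W_E)\lesssim J_E(u).
\]
\end{lem}
\begin{proof}
Let $\rho$ act in the variable $y$, and set
\[
   W=\frac{1+x}{2}\,\rho(u|_{\k_0}),\qquad t=W(1,\cdot)=\rho u_0,\qquad W_E=\I W .
\]
The master trace of $W_E$ is $t$, which vanishes on $Z$, and $u_0-t\in\P_q$.
This proves the first two properties.
Since $\rho$ commutes with $\partial_x$, Lemma~\ref{lem:rho} gives $p\|W\|+\|\nabla W\|\lesssim\|\nabla u\|_{\k_0}$.
The bound on $G$ now follows from \eqref{eq:copy}.
The bound on $N$ follows from $\|\Pi_it\|_{s_i}\lesssim\|t\|$ and
\[
   \|t\|^2=2\iint W\,\partial_xW\le2\|W\|\,\|\partial_xW\|\lesssim p^{-1}\|\nabla u\|_{\k_0}^2 .
\]
For $i\ge1$, the operator $\Pi_i$ reproduces both $u_0-t$ and $u_i$.
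So the jump of $W_E$ across $s_i$ is
\[
   t-\Pi_it=(1-\Pi_i)(u_0-u_i),
\]
and its norm is $\lesssim\|u_0-u_i\|_{s_i}$ by \eqref{eq:interp}.
\end{proof}

\subsection{Preconditioning}
\label{sec:prec}

We can now bound both condition numbers.

\begin{thm}\label{thm:upper}
Assume \textup{(M1)--(M3)}, \textup{(B1)}, \textup{(B2)}, and \eqref{eq:TC}.
Then, uniformly in the mesh size, the degrees, and $\eta\ge\eta_0$,
\[
   \cond(T)\lesssim p_\star\qquad\text{and}\qquad\cond(\widehat T)\lesssim1 .
\]
\end{thm}
\begin{proof}
By \eqref{eq:schwarz} and Lemma~\ref{lem:sum}, both operators have $\lambda_{\max}\lesssim1$.
To bound $\lambda_{\min}$, we decompose a given $u\in V_h$.

Below, $E$ runs over the critical edges with $q_E\ge n_E$.
Take $W_E$ from Lemma~\ref{lem:edge}.
It has no trace on any other edge.
So $u-\sum_EW_E$ satisfies the hypothesis of Lemma~\ref{lem:glue}, and $J(u-\sum_EW_E)\lesssim J(u)$.
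Thus
\[
   u=u_c+r+\sum_EW_E,\qquad u_c\in V_C,\quad r\in V_B,\quad N(r)\lesssim J(u).
\]
Split $r=\sum_br_b$ with $r_b\in V_b$, and put $z_b=r_b+\sum_{b(E)=b}W_E$.
Each element lies along at most four edges, so Lemmas~\ref{lem:N} and~\ref{lem:edge} give
\begin{equation}\label{eq:zb}
   \sum_b\|z_b\|_\DG^2\lesssim G(u)+\eta J(u),\qquad
   \sum_bN(z_b)\lesssim p_\star G(u)+J(u).
\end{equation}
By (B1), there is $v_b\in V_b$ with the same boundary nodal values as $z_b$.

For $T$ we use the components $v_b$.
They satisfy $J(v_b)=J(z_b)$ and $G(v_b)\lesssim N(v_b)=N(z_b)$.
By \eqref{eq:zb}, $\sum_b\|v_b\|_\DG^2\lesssim p_\star\|u\|_\DG^2$.

For $\widehat T$ we use $\H v_b$ on the larger blocks, where $\|\H v_b\|_\DG\le\|z_b\|_\DG$ by minimality.
On singleton blocks we use $v_b=z_b=r_b$; no $b(E)$ is a singleton, since $q_E\ge n_E\ge2$.
By \eqref{eq:zb}, the squared norms of these components sum to $\lesssim\|u\|_\DG^2$.

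In both cases each component differs from $z_b$ by a function that vanishes on all element boundaries.
So $u$ minus the sum of the components lies in $V_C$.
By Lemma~\ref{lem:sum}, its squared norm obeys the same bound as the components.
Now \eqref{eq:schwarz} gives $\lambda_{\min}(T)\gtrsim1/p_\star$ and $\lambda_{\min}(\widehat T)\gtrsim1$.
\end{proof}

\begin{rem}
Conditions (B1) and (B2) permit point Jacobi at all vertices and on all noncritical edges.
This includes the edges whose coarse element has the lowest degree, a case that \cite[Remark~3]{PK} supports only by computation.
The blocks of $\widehat T$ have the same dimensions as those of $T$.
Applying $\H$ on an element is a Dirichlet solve for the Laplacian on the reference square, which takes $O(p^3)$ operations by tensor-product diagonalization \cite{LRT}.
\end{rem}

\section{Lower bounds}
\label{sec:lower}

Since $T$ dominates a projection, $\lambda_{\max}(T)\ge1$.
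By \eqref{eq:schwarz} and Lemma~\ref{lem:sum}, every nonzero $u\in V_h$ therefore gives
\begin{equation}\label{eq:test}
   \cond(T)\gtrsim\frac{\min\{G(v):v\in V_B,\ u-v\in V_C\}}{\|u\|_\DG^2}.
\end{equation}
Our test functions are built from $f=L_{q+1}-L_{q-1}$.
It satisfies $f(\pm1)=0$ and $f'=(2q+1)L_q$, so
\begin{equation}\label{eq:f}
   \|f\|^2\approx1/q,\qquad\|f'\|^2\approx q .
\end{equation}
This polynomial is far from $\P_q$ on the whole interval, but exponentially close to $\P_q$ on a proper subinterval.
The penalty term sees only the second distance.

\subsection{A counterexample with five elements}

Let $\Omega=(-2,2)\times(-1,1)$.
Give the square $\k_0=[-2,0]\times[-1,1]$ degree $p$.
Split the right half of $\Omega$ into four unit squares of degree $q$, where $2\le q<p\le2q$.
This fixed mesh is 1-irregular, and the degree ratio is at most $2$.

\begin{prop}\label{prop:example}
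On this mesh, for any blocks satisfying \textup{(B2)},
\[
   \cond(T)\gtrsim\frac{q}{1+\eta\,q\,4^{-q}} .
\]
In particular, $\cond(T)\to\infty$ as $q\to\infty$ with $\eta$ fixed.
\end{prop}
\begin{proof}
Define
\[
   u(x,y)=\begin{cases}
   (1+x/2)^q\,f(y) & \text{on }\k_0,\\
   (1-x)^q\,\big(f(y)-2^{-q-1}f(2y\mp1)\big) & \text{for }0<x<1,\ 0<\pm y<1,\\
   0 & \text{for }x>1 .
   \end{cases}
\]
In the second line the terms of degree $q+1$ in $y$ cancel, so $u\in V_h$.
Because $f(\pm1)=0$, the function $u$ vanishes on $\partial\Omega$ and jumps only across $E=\{x=0\}$, where the jump is $2^{-q-1}f(2y\mp1)$.
By \eqref{eq:f},
\[
   G(u)\lesssim q\|f\|^2+q^{-1}\|f'\|^2\lesssim1,\qquad
   J(u)\lesssim p^2\,4^{-q}\|f\|^2\lesssim q\,4^{-q}.
\]

Let $v\in V_B$ with $u-v\in V_C$, and let $v_0$ be the trace of $v|_{\k_0}$ on $E$.
The trace of $u-v$ on $E$ lies in $\P_q$, so $v_0-L_{q+1}\in\P_q$.
By orthogonality, $\|v_0\|^2\ge2/(2q+3)$.
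On $\k_0$, the function $v$ vanishes at the interior nodes and on the three sides in $\partial\Omega$.
Hence $v=\ell(x+1)\,v_0(y)$ there, with $\ell=\ell_p^+$.
From $1=2\int\ell\ell'\le2\|\ell\|\,\|\ell'\|$ and \eqref{eq:ell} we get $\|\ell'\|^2\ge p(p+1)/8$.
Thus
\[
   G(v)\ge\|\ell'\|^2\|v_0\|^2\ge\frac{p(p+1)}{4(2q+3)}\ge\frac q8 ,
\]
and \eqref{eq:test} completes the proof.
\end{proof}

\begin{rem}
Proposition~\ref{prop:example} contradicts \cite[Theorem~2]{PK}.
Taking a single block and an exact conforming solver, it also contradicts \cite[Theorem~1]{PK}.
The error lies in \cite[Lemma~7]{PK}.
That lemma bounds $\|u-\mathsf Q_hu\|_{L^2}^2$ by $h^2p^{-4}(G(u)+J(u))$, for an averaging operator $\mathsf Q_h$ into $V_C$ that preserves interior nodal values.
In the example this bound is $O(q^{-4})$, whereas $v=u-\mathsf Q_hu$ has $\|v\|_{\k_0}^2=\|\ell\|^2\|v_0\|^2\gtrsim q^{-3}$.
\end{rem}

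\subsection{General meshes}

The same loss occurs at every critical edge of high degree.

\begin{thm}\label{thm:lower}
Under the assumptions of Theorem~\ref{thm:upper}, $\cond(T)\gtrsim p_\star/\eta$.
\end{thm}
\begin{proof}
There is nothing to prove if $p_\star$ is bounded.
So we may take a critical edge $E$ with $p=p_E=p_\star$ and $q=q_E\ge n$.
With $\rho$ from Lemma~\ref{lem:rho}, set
\[
   t=\rho f,\qquad u=\I\Big[\Big(\frac{1+x}{2}\Big)^q\,t(y)\Big].
\]
Then $t-L_{q+1}\in\P_q$, $\|t\|^2\lesssim1/q$, and $\|t'\|^2\lesssim q$.
By \eqref{eq:copy}, $G(u)\lesssim1$.
For $i\ge1$, the side $s_i$ occupies a fraction $\theta_i\le\theta$ of the parameter interval of $E$, where $\theta<1$ is fixed by (M1) and (M2).
In the parameter of $s_i$, the polynomial $t$ equals $\pm\theta_i^{q+1}L_{q+1}$ modulo $\P_q$.
So $\|t-\Pi_it\|_{s_i}^2\lesssim\theta^{2q}/q$, and $J(u)\lesssim q\theta^{2q}\lesssim1$.
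Thus $\|u\|_\DG^2\lesssim\eta$.

Let $v\in V_B$ with $u-v\in V_C$.
As before, its master trace satisfies $\|v_0\|^2\ge\|L_{q+1}\|^2\gtrsim1/p$.
By \eqref{eq:test}, it remains to prove that
\begin{equation}\label{eq:reverse}
   \|v_0\|\lesssim p^{-1}\|\nabla v\|_{\k_0}.
\end{equation}
The node $\xi=x_{p-1}$ lies between the two largest zeros of $L_p$, so $1-\xi\lesssim p^{-2}$ \cite[Theorem~6.21.2]{Sz}.
By the Cauchy--Schwarz inequality,
\[
   \|v_0-v(\xi,\cdot)\|\lesssim p^{-1}\|\partial_xv\|_{\k_0}.
\]
The polynomial $v(\xi,\cdot)$ vanishes at $x_1,\dots,x_{p-1}$, and in particular at $\pm\xi$.
The same argument in $y$, followed by \eqref{eq:inv} in $x$, gives
\[
   |v(\xi,\pm1)|\lesssim p^{-1}\|\partial_yv(\xi,\cdot)\|\lesssim\|\partial_yv\|_{\k_0}.
\]
Since $v(\xi,\cdot)=\sum_\pm v(\xi,\pm1)\ell_p^\pm$, \eqref{eq:ell} yields $\|v(\xi,\cdot)\|\lesssim p^{-1}\|\partial_yv\|_{\k_0}$.
This proves \eqref{eq:reverse}.
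\end{proof}

The proof of Theorem~\ref{thm:lower} uses no boundary condition on $V_C$, and Theorem~\ref{thm:upper} only needs $V_C$ to contain $V_h\cap H_0^1(\Omega)$.
Both theorems therefore hold also with $V_C=V_h\cap H^1(\Omega)$, which is how the space is written in \cite{PK}.

\section{Conclusions}
\label{sec:conc}

For meshes satisfying (M1)--(M3), and with a uniform preconditioner for the conforming subspace, the method of \cite{PK} is uniform in the mesh size and the penalty parameter.
For fixed $\eta$, its condition number is comparable to $p_\star$.
It is therefore uniform in the degrees exactly when the degrees on critical edges stay bounded.
The loss comes from extending edge data by zero at the interior Gauss--Lobatto nodes.
Harmonic extension of the same blocks removes it, and gives a condition number independent of $h$, $p$, and $\eta$.

\begin{thebibliography}{99}

\bibitem{AH}
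P.~F. Antonietti and P.~Houston,
\emph{A class of domain decomposition preconditioners for $hp$-discontinuous Galerkin finite element methods},
J. Sci. Comput. 46 (2011), 124--149.

\bibitem{ASVZ}
P.~F. Antonietti, M.~Sarti, M.~Verani, and L.~T. Zikatanov,
\emph{A uniform additive Schwarz preconditioner for high-order discontinuous Galerkin approximations of elliptic problems},
J. Sci. Comput. 70 (2017), 608--630.

\bibitem{BCMP}
I.~Babu\v{s}ka, A.~Craig, J.~Mandel, and J.~Pitk\"aranta,
\emph{Efficient preconditioning for the $p$-version finite element method in two dimensions},
SIAM J. Numer. Anal. 28 (1991), 624--661.

\bibitem{BM}
C.~Bernardi and Y.~Maday,
\emph{Spectral methods},
in Handbook of Numerical Analysis, Vol.~V, North-Holland, 1997, 209--485.

\bibitem{BCCD}
K.~Brix, M.~Campos Pinto, C.~Canuto, and W.~Dahmen,
\emph{Multilevel preconditioning of discontinuous Galerkin spectral element methods. Part I: geometrically conforming meshes},
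IMA J. Numer. Anal. 35 (2015), 1487--1532.

\bibitem{BE}
E.~Burman and A.~Ern,
\emph{Continuous interior penalty $hp$-finite element methods for advection and advection-diffusion equations},
Math. Comp. 76 (2007), 1119--1140.

\bibitem{CHQZ}
C.~Canuto, M.~Y. Hussaini, A.~Quarteroni, and T.~A. Zang,
\emph{Spectral Methods: Fundamentals in Single Domains},
Springer, 2006.

\bibitem{DLVZ}
V.~A. Dobrev, R.~D. Lazarov, P.~S. Vassilevski, and L.~T. Zikatanov,
\emph{Two-level preconditioning of discontinuous Galerkin approximations of second-order elliptic equations},
Numer. Linear Algebra Appl. 13 (2006), 753--770.

\bibitem{HSW}
P.~Houston, D.~Sch\"otzau, and T.~P. Wihler,
\emph{Energy norm a posteriori error estimation of $hp$-adaptive discontinuous Galerkin methods for elliptic problems},
Math. Models Methods Appl. Sci. 17 (2007), 33--62.

\bibitem{KP}
O.~A. Karakashian and F.~Pascal,
\emph{A posteriori error estimates for a discontinuous Galerkin approximation of second-order elliptic problems},
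SIAM J. Numer. Anal. 41 (2003), 2374--2399.

\bibitem{LZ}
S.~Li and W.~Zheng,
\emph{$hp$-optimal DG approximation and robust Schwarz decompositions on one-irregular cubical meshes},
arXiv:2606.27728, 2026.

\bibitem{LRT}
R.~E. Lynch, J.~R. Rice, and D.~H. Thomas,
\emph{Direct solution of partial difference equations by tensor product methods},
Numer. Math. 6 (1964), 185--199.

\bibitem{Pav}
L.~F. Pavarino,
\emph{Additive Schwarz methods for the $p$-version finite element method},
Numer. Math. 66 (1994), 493--515.

\bibitem{PK}
W.~Pazner and T.~Kolev,
\emph{Uniform subspace correction preconditioners for discontinuous Galerkin methods with $hp$-refinement},
arXiv:2009.01287, 2020.
All statements and numbering cited here refer to this version.

\bibitem{Sz}
G.~Szeg\H{o},
\emph{Orthogonal Polynomials},
4th ed., American Mathematical Society, 1975.

\bibitem{TW}
A.~Toselli and O.~Widlund,
\emph{Domain Decomposition Methods: Algorithms and Theory},
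Springer, 2005.

\bibitem{XZ}
J.~Xu and L.~Zikatanov,
\emph{The method of alternating projections and the method of subspace corrections in Hilbert space},
J. Amer. Math. Soc. 15 (2002), 573--597.

\end{thebibliography}

\end{document}
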